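# Beam Search without the Beam

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search with beam size $k$ stores $k$ decoder states, and its best-first variant stores more. For neural models these states often limit the beam size. Exact search has a classical remedy in iterative deepening, which stores one path and repeats little work. We determine whether beam search has a similar remedy. We show that its output on sequences of length $n$ can be reproduced with two stored states, or with the attention cache of one hypothesis, using $O(n^2k/\log n)$ model calls in place of $nk$. We then prove that this is optimal, even for algorithms that are given any fixed fraction less than one of the beam's memory. The lower bound covers randomized algorithms, algorithms that compress states, and algorithms that only need to approach beam search's score. If the hypotheses on the beam differ only in their last $\tau$ tokens, the optimal slowdown becomes $\Theta(\tau/\log\tau)$. Lastly, for finite-state scoring functions, we reproduce beam search in time that grows only as $\sqrt{k}$, up to logarithmic factors.

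## 1 Introduction

Beam search is the standard deterministic decoder for structured predictors, and its output is often preferred to that of exact search (Stahlberg and Byrne, 2019). Meister et al. (2020) therefore treat this output as the object to be computed and ask how cheaply it can be obtained. Their best-first beam search saves model calls but pays in memory. With beam size $k$ and length limit $n$, it may hold on the order of $kn$ decoder states, where ordinary beam search holds $k$. Their memory-reduced variant gives up exactness.

Unpruned search has the same difficulty, and there it has a good solution. Iterative deepening (Korf, 1985) and its successors (Helmert et al., 2019; Borst et al., 2024) keep one path in memory, and the latter lose only logarithmic factors in time. Since beam search can be written as A\* with a quota for each length, one may hope to run any beam size in the memory of greedy decoding at a similarly small cost. Recomputing every hypothesis from scratch takes $O(n^2k)$ calls. To our knowledge, nothing better was known, and no lower bound excluded $O(nk)$.

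We settle this question. Fix $\varepsilon>0$, let $k\ge4/\varepsilon$, and let $n$ be large. If an algorithm may store $m$ states, where $2\le m\le(1-\varepsilon)k$, then the worst-case number of calls needed to reproduce beam search is
$$\Theta\!\left(\frac{n^2k}{\log n}\right).$$
Thus two states are as useful, up to a constant factor, as almost the whole beam, while the whole beam brings the cost down to $nk$. For fixed $k$, giving up four states already raises the cost from linear to nearly quadratic in $n$. The same trade-off holds for attention caches.

The upper bound comes from a small amount of speculation (§3, §4). The lower bound (§5) is the main result. It shows that the top-$k$ operation can make long, disjoint hypotheses compute a joint function of their contents, so that none can advance far without the others. The bound applies to every decoder that calls the model as a black box, whether or not it resembles beam search. We then identify two kinds of structure that reduce the cost: beams that coalesce (§6) and finite-state scoring functions (§7).

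## 2 Sequence Transduction

**Notation.** We fix the input sequence and omit it. A hypothesis $\mathbf y$ is BOS followed by $|\mathbf y|\le n$ tokens from a vocabulary $\mathcal V$. Hypotheses form a tree under concatenation $\circ$. A hypothesis is *complete* if it ends in EOS, in which case its only child appends EOS at no cost. Logarithms are base 2.

**Scoring.** The score of a hypothesis is the sum of the *local scores* of its tokens. In a locally normalized model, these are $\log p(y_t\mid \mathbf y_{<t})$. A scoring function is *monotonic* if no local score is positive. Ties between hypotheses of equal length are broken lexicographically.

**Beam search.** Let $B_0=\{\text{BOS}\}$. Let $B_t$ consist of the $k$ best children of members of $B_{t-1}$, or all of them if there are fewer.

**Definition 2.1** (Meister et al., 2020). The *$k$-optimal hypothesis* is the best member of $B_n$.

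Best-first beam search pops hypotheses in order of score. It discards a popped hypothesis if it has already accepted $k$ hypotheses of some equal or greater length. Otherwise it accepts the hypothesis and pushes its children. It stops upon accepting a hypothesis that is complete or has length $n$. Meister et al. (2020) show that, for monotonic scores, this returns the $k$-optimal hypothesis and accepts only members of the sets $B_t$.

**Calls and memory.** A *call* takes the decoder state of $\mathbf y$ and a token $a$. It returns the state of $\mathbf y\circ a$ and the local scores of the children of $\mathbf y\circ a$; we say that it *creates* $\mathbf y\circ a$. The state of BOS and the local scores of its children are free. We measure the memory kept between calls in three ways.

- **States.** States are opaque: they can only be stored, discarded or passed to calls. We count stored states. All other storage is free.
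- **Cache entries.** As in an attention model, the state of $\mathbf y$ consists of one opaque entry per nonempty prefix, and entries are shared between hypotheses. A call on $\mathbf y$ needs all of its entries and creates one new entry. We count entries. All other storage is free.
- **Bits.** States are distinct $\sigma$-bit strings, which the algorithm may read and transform freely. A call on a string that is not a state returns an error. We count all stored bits, except for a read-only random tape and a call counter.

**Definition 2.2.** An algorithm is *$\varepsilon$-reduced* if it keeps at most $(1-\varepsilon)k$ states, at most $(1-\varepsilon)kn$ cache entries, or at most $(1-\varepsilon)k\sigma$ bits, according to the measure in use.

Ordinary beam search makes at most $nk$ calls and keeps at most $kn$ entries. It also needs only $k$ states, by the following *in-place update*. Discard every parent that has no surviving child. Then create the surviving children, discarding each parent after its last child. Every stored parent still has a child to come, so the count never exceeds $k$.

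## 3 Two-State Beam Search

### 3.1 Successors

Sort each set of siblings from best to worst. The *predecessor* $\pi(\mathbf y)$ is the sibling just before $\mathbf y$, or the parent of $\mathbf y$ if there is no such sibling. Each hypothesis has at most two *successors*: its best child and its next sibling.

A *request* for $\mathbf y$ asks for the tokens and scores of its successors. A *successor search* is a procedure that first requests BOS, and afterwards requests only hypotheses returned by earlier requests. Both forms of beam search are successor searches, by the usual lazy generation of siblings (Eppstein, 1998; Huang and Chiang, 2005).

- To build $B_t$, place the best child of every member of $B_{t-1}$ in a queue. Up to $k$ times, pop the best item, accept it, request it and push its next sibling. This takes at most $nk+1$ requests overall.
- In best-first beam search, request each accepted hypothesis and push its successors. If a hypothesis is discarded, its later siblings would be discarded too, so the accepted set is unchanged.

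### 3.2 Serving Requests

Algorithm 1 answers requests from a table. When an answer is missing, it recomputes a state from BOS. As this may take $n$ calls, it also fetches every nearby answer. The parameter $b$ sets the size of the neighborhood.

```
Algorithm 1: Request(y)
1  if y is not in the table:                          (a miss)
2      z ← π^b(y), or BOS if y has fewer than b predecessors
3      anchor ← parent of z, or BOS if z = BOS
4      recompute the anchor from BOS; keep its state and
           the local scores of its children
5      for j = 0, ..., 2b:
6          for every v with π^j(v) = z:
7              recompute v from the anchor
8              enter the successors of v in the table
9      discard all states
10 return the table entry of y
```

### 3.3 Implementation Details

Each $\mathbf v$ in line 6 is either $\mathbf z$ or is known from the entry of $\pi(\mathbf v)$. It lies at most $2b+1$ tokens below the anchor. Recomputing it reveals the local scores of its siblings and of its children, which determine its successors. Only the anchor and one working state are stored. In an attention model these lie on one path, so $n$ cache entries suffice.

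The table need not be large. Suppose we search in order of length and take $b=\lfloor\frac14\log n\rfloor$. The entries written by a miss at length $t$ are obsolete after length $t+2b$. Hence $O(k\sqrt n\log n)$ entries are needed at any time. Including the usual backpointers, the algorithm stores $O(kn+|\mathcal V|)$ numbers besides its two states.

## 4 Algorithm Analysis

### 4.1 Correctness

Every table entry is the true answer to its request, and a miss at $\mathbf y$ writes the entry of $\mathbf y$. The search therefore behaves exactly as it would with unlimited memory.

### 4.2 Runtime

**Lemma 4.1.** *Let $b\ge1$. A successor search that makes $N$ requests causes at most $1+N/b$ misses.*

*Proof.* The first miss is at BOS and fetches everything within $2b$ successor steps of it. Charge each later miss $\mathbf y$ to the $b$ hypotheses $\mathbf y,\pi(\mathbf y),\dots,\pi^{b-1}(\mathbf y)$. All of them have been requested.

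Suppose that $\mathbf y$ and a subsequent miss $\mathbf y'$ charge the same hypothesis $\mathbf v$. Then $\mathbf v$ is at most $b$ successor steps from $\pi^b(\mathbf y)$, and $\mathbf y'$ is at most $b-1$ steps from $\mathbf v$. So the miss at $\mathbf y$ fetched $\mathbf y'$, a contradiction. The charged sets are therefore disjoint. ∎

**Theorem 4.2.** *Let $n\ge64$ and $b=\lfloor\frac14\log n\rfloor$. A successor search with $N$ requests can be run with two states, or with $n$ cache entries, in at most $2n(1+N/b)$ calls. In particular, the $k$-optimal hypothesis can be computed with this memory in $O(n^2k/\log n)$ calls.*

*Proof.* A miss spends at most $n$ calls on the anchor. It then visits fewer than $2^{2b+1}$ hypotheses, at a cost of at most $2b+1$ calls each. We have
$$(2b+1)2^{2b+1}\le(\log n+2)\sqrt n\le n.$$
Apply Lemma 4.1. ∎

For monotonic scores, $N$ may be taken to be the number of hypotheses that best-first beam search accepts. Its savings thus carry over to the two-state algorithm.

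## 5 A Matching Lower Bound

We construct a model that fills most of the beam with disjoint lineages. In each phase, every lineage holds a hidden bit. Beam search computes the parity of these bits, and the parity decides which way all the lineages continue. A decoder that lacks some lineages must either recompute them or guess, and guessing advances only $O(\log n)$ phases.

Throughout, $C$ is a sufficiently large absolute constant and $c$ is a sufficiently small one. Fix $\varepsilon\in(0,1)$, $k\ge4/\varepsilon$, $\Delta\ge0$, and $n\ge2$ with $\varepsilon^2n\ge C\log n$. When memory is measured in bits, assume also that $\sigma\ge C\varepsilon^{-1}n\log k$. Set
$$s=\lfloor\varepsilon k/4\rfloor,\quad r=k-1-s,\quad q=\lceil r/s\rceil,\quad J=\lfloor\varepsilon n/(32q)\rfloor,\quad \ell=n-1-4qJ.$$
Since $s\ge\varepsilon k/8$, we have $q\le9/\varepsilon$. It follows that
$$r\ge(1-\varepsilon/2)k,\qquad J\ge\varepsilon^2n/300,\qquad \ell\ge(1-\varepsilon/4)n. \tag{1}$$

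### 5.1 The Hard Model

For every $i\in\{1,\dots,r\}$ and every bit string $h$ with $|h|<J$, draw an independent uniform bit $x_i(h)$. Define
$$g(h)=x_1(h)\oplus\dots\oplus x_r(h).$$
Let $h^\star$ be the string of length $J$ obtained from the empty string by repeatedly replacing $h$ with $h\circ g(h)$. Draw $i^\star$ uniformly from $\{1,\dots,r\}$, independently of these bits.

**Marked hypotheses.** We describe a subtree of *marked* hypotheses, each with a weight $\omega\in[1,4]$. BOS is marked and has weight 1. Its $r+1$ marked children start one lineage each: a *leader* and $r$ *workers*. Each lineage begins with a *stem*, a path of $\ell$ marked hypotheses of weight 4.

Certain marked hypotheses, including those on the stems, are *carriers*. By default, a carrier has one marked child, which is a carrier of weight 4. Other marked hypotheses have no marked children by default.

A worker's carrier has a *history*, a bit string that is empty on the stem. A leader's carrier has a *parity*, which is reset to 0 at the start of each phase. Both are inherited by descendants unless stated otherwise.

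Partition the workers into groups $G_1,\dots,G_q$ of size at most $s$. The stems are followed by $J$ phases. Each phase gathers from $G_1,\dots,G_q$ in turn and then broadcasts to $G_1,\dots,G_q$ in turn. Each of these *exchanges* takes two steps and departs from the defaults as follows.

*Gathering from $G$.*

1. A carrier of worker $i\in G$ with history $h$ has a second marked child, a *vote* of weight 4, if $x_i(h)=1$. In place of its usual child, a leader's carrier has marked children $\mathbf c_0,\dots,\mathbf c_s$, where $\mathbf c_j$ has weight $2-j/(s+1)$.
2. Each $\mathbf c_j$ has $s+1$ marked children of weight $1+j/(s+1)$. One of them is a carrier, whose parity is increased by $s-j$ modulo 2.

*Broadcasting to $G$.*

1. A carrier of a worker in $G$ has a second marked child, a *challenger* of weight 2. A leader's carrier has $s$ extra marked children of weight 3 if its parity is 0.
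2. For a carrier of a worker in $G$, the usual child has weight 2 and appends 0 to the history. A challenger has one marked child, a carrier of weight 4 that appends 1 to the history. A leader's carrier has $s$ extra marked children of weight 3, whatever its parity.

Marked children use the first tokens other than EOS, in a fixed order with the usual child first.

Write $\mathrm{ask}_i(h)$ for the carrier of worker $i$ with history $h$ at the start of the gathering from its group. For $|h|=J$, write $\mathrm{leaf}_i(h)$ for its carrier of length $n-1$ with history $h$.

In the *null model*, no hypothesis of length $n$ is marked. In the *planted model*, we also mark
$$\mathbf y^\star=\mathrm{leaf}_{i^\star}(h^\star)\circ\text{EOS}$$
and give it weight 1.

**Probabilities.** Let $|\mathcal V|=34k$, $\rho=1/(8k)$ and $\eta=2^{-\Delta-1}\rho^n$. A marked child $\mathbf y'$ of $\mathbf y$ has conditional probability $\rho\,\omega(\mathbf y')/\omega(\mathbf y)$. There are at most $k$ such children, so together they take at most half of the mass. An unmarked EOS has conditional probability $\eta$. The remaining tokens share the remaining mass equally, so each receives less than $1/(32k)=\rho/4$.

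By induction on $t$:

- a marked hypothesis of length $t$ has probability $\omega\rho^t$;
- an unmarked incomplete hypothesis of length $t$ has probability less than $\rho^t$;
- an unmarked complete hypothesis has probability at most $\eta$.

Hence beam search ranks the marked candidates by weight and places all other candidates below them. Moreover, the score of $\mathbf y^\star$ exceeds that of every other complete hypothesis by more than $\Delta$.

**Lemma 5.1.** *In the planted model, the $k$-optimal hypothesis is $\mathbf y^\star$.*

*Proof.* We claim that between exchanges the beam contains exactly one carrier from each lineage, and that no other member has marked children. This holds at the end of the stems. We check both kinds of exchange, using $k=r+s+1$.

*Gathering.* Suppose that $\nu\le s$ workers of $G$ vote. In the first step, $r+\nu$ candidates have weight 4. The remaining $s+1-\nu$ places go to $\mathbf c_0,\dots,\mathbf c_{s-\nu}$. In the second step, the workers take $r$ places. The other $s+1$ go to the children of $\mathbf c_{s-\nu}$, which outweigh the children of the other surviving $\mathbf c_j$. So the claim is preserved, and the leader's parity increases by $\nu$.

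*Broadcasting with parity 0.* In the first step, the $r+1$ carriers and the leader's $s$ extra children fill the beam, so every challenger is pruned. The second step has exactly $k$ marked candidates, and all survive. Every worker in $G$ appends 0.

*Broadcasting with parity 1.* The first step has at most $k$ marked candidates, so every challenger survives. In the second step, $r+1$ carriers of weight 4 and $s$ extra children of weight 3 fill the beam. The carriers that append 0 are pruned, and every worker in $G$ appends 1.

Thus, if all workers start a phase with history $h$, the leader gathers $g(h)$ and all workers end the phase with history $h\circ g(h)$. It follows that $\mathrm{leaf}_{i^\star}(h^\star)\in B_{n-1}$. Its child $\mathbf y^\star$ is the only marked candidate of length $n$. ∎

### 5.2 Windows

Set
$$Q=\left\lfloor\frac{c\,\varepsilon^3n^2k}{\log n}\right\rfloor,\qquad w=\left\lfloor\frac{\varepsilon kn}{8}\right\rfloor,\qquad d=\frac{\varepsilon k}{8}.$$
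Note that $Q\le dn^2$ and $w\ge\varepsilon kn/16$.

Run an $\varepsilon$-reduced algorithm on the null model for at most $Q$ calls. When memory is measured in bits, assign the states by a uniformly random injection, independent of everything else.

A call that creates $\mathrm{ask}_i(h)$ *probes* worker $i$ and the bit $x_i(h)$. Its answer depends on no other hidden bit, and the answers to all other calls depend on none. In particular, a vote and the unmarked hypothesis that would replace it have the same next-token distribution.

Divide the run into *windows* of $w$ calls, the last possibly shorter. A window is *narrow* if at least $d$ workers are not probed in it.

**Lemma 5.2.** *With probability at least $15/16$, every window is narrow.*

*Proof.* We treat the three measures of memory separately.

*Case 1: States.* At the start of a window, at least $r-(1-\varepsilon)k\ge\varepsilon k/2$ workers have no stored state in their subtree. Probing such a worker requires creating its entire stem within the window. By (1), this can be done for at most $w/\ell\le\varepsilon k/6$ workers. At least $\varepsilon k/3\ge d$ remain.

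*Case 2: Cache entries.* At the start of a window, the number of entries missing from the workers' stems is at least
$$r\ell-(1-\varepsilon)kn\ge\varepsilon kn/4.$$
At least $\varepsilon kn/8$ of them are not created during the window. These belong to at least $d$ stems, and the corresponding workers cannot be probed.

*Case 3: Bits.* A call is *lucky* if its input is the state of a hypothesis other than BOS, and that string has not appeared earlier in the window as an input or output.

Fix the hidden bits, the random tape, the window, and a candidate value of the memory at its start. Consider the run of the window from this value. Condition on the strings seen so far in it, and on which hypothesis, if any, each represents. The other states are then a uniformly random injection into the unseen strings.

There are at most $Z=2(34k)^n$ hypotheses, and at most $2w+1$ strings have been seen. So the next call is lucky with probability at most
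$$\frac{Z}{2^\sigma-2w-1}\le 2Z\,2^{-\sigma}.$$
Our assumption on $\sigma$ gives $2wZ\le2^{\varepsilon\sigma/32}$. Therefore the probability of at least $(1-7\varepsilon/8)k$ lucky calls is at most
$$(2wZ)^k\,2^{-(1-7\varepsilon/8)k\sigma}\le2^{-(1-\varepsilon)k\sigma-3\varepsilon k\sigma/32}.$$
Take a union bound over at most $2^{(1-\varepsilon)k\sigma}$ memory values and at most $kn^2$ windows. Except with probability $1/16$, no window of the actual run has this many lucky calls.

In each window, at least $3\varepsilon k/8$ workers then have no lucky call in their subtree. As in Case 1, at most $\varepsilon k/6$ of them can be probed. At least $5\varepsilon k/24\ge d$ remain. ∎

### 5.3 Progress

A history $h$ with $|h|<J$ is *settled* once all $r$ bits $x_i(h)$ have been probed. At a given moment, let $u(h)$ be the number of unsettled proper prefixes of $h$.

In this subsection we condition on the random tape and on the assignment of states. The run is then a deterministic decision tree on the hidden bits.

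**Lemma 5.3.** *Given the run up to any moment, a string $h$ is a prefix of $h^\star$ with probability at most $2^{-u(h)}$.*

*Proof.* The unprobed bits remain independent and uniform. Each unsettled history has an unprobed bit of its own, so the values of $g$ at unsettled histories are independent and uniform. For $h$ to be a prefix of $h^\star$, the value of $g$ at each proper prefix of $h$ must equal the next bit of $h$. ∎

Call a history *hot* if it is unsettled but at least $d$ of its bits have been probed. A history that becomes settled during a narrow window must have been hot at the start of that window. Indeed, the bits of the $d$ or more unprobed workers must have been obtained earlier.

**Lemma 5.4.** *Let $Y$ be the number of prefixes of $h^\star$ that are hot at the start of a given window. Then $\mathbb E[Y]\le3\log n$.*

*Proof.* Condition on the run before the window, and let $L=\lceil2\log n\rceil$. The unsettled prefixes of $h^\star$ have distinct values of $u$, so at most $L$ of them have $u<L$.

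There are at most $Q/d\le n^2$ hot histories. By Lemma 5.3, each one with $u\ge L$ is a prefix of $h^\star$ with probability at most $2^{-L}$. Hence $\mathbb E[Y]\le L+n^22^{-L}\le3\log n$. ∎

### 5.4 The Trade-off

**Theorem 5.5.** *Under the assumptions at the start of §5, there is a distribution over locally normalized models with $34k$ tokens and full support that has the following properties.*

1. *Beam search with beam size $k$ returns a complete hypothesis $\mathbf y^\star$, whose score exceeds that of every other complete hypothesis by more than $\Delta$.*
2. *Every $\varepsilon$-reduced randomized algorithm that makes at most $c\,\varepsilon^3n^2k/\log n$ calls returns $\mathbf y^\star$ with probability at most $1/4$.*

*Proof.* Use the planted model. The first property was proved in §5.1.

Say that a run *finds the leaf* if it creates $\mathrm{leaf}_{i^\star}(h^\star)$ or outputs an extension of it. The planted and null models give identical answers until this leaf is created. So the two runs find the leaf on the same event, and it suffices to bound its probability in the null model. If the null run finds the leaf, one of three cases occurs.

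*Case 1: Some window is not narrow.* By Lemma 5.2, this has probability at most $1/16$.

*Case 2: All windows are narrow, and at least $J/2$ proper prefixes of $h^\star$ are settled at the end.* Each of these prefixes was hot at the start of some window. The sum of $Y$ over all windows is therefore at least $J/2$. By Lemma 5.4, Markov's inequality and (1), this has probability at most
$$\frac2J\left(\frac Qw+1\right)3\log n\le\frac{600}{\varepsilon^2n}\left(48c\,\varepsilon^2n+3\log n\right)\le\frac18.$$

*Case 3: The run finds the leaf, and $u(h^\star)>J/2$ at the end.* The run creates or outputs at most $Q+1$ leaves. The index $i^\star$ is independent of both the null run and the hidden bits. By Lemma 5.3, this case has probability at most
$$\frac{Q+1}{r}\,2^{-J/2}\le n^22^{-J/2}\le\frac1{16}.$$

The three probabilities sum to at most $1/4$. ∎

**Corollary 5.5.1.** *Fix $\varepsilon\in(0,1)$, let $k\ge4/\varepsilon$, and let $n$ be sufficiently large in terms of $\varepsilon$. Suppose an algorithm may keep between $2$ and $(1-\varepsilon)k$ states, or between $n$ and $(1-\varepsilon)kn$ cache entries. Then the optimal worst-case number of calls is $\Theta(n^2k/\log n)$ for each of these tasks:*

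- *returning the $k$-optimal hypothesis deterministically;*
- *returning, with probability at least $1/2$, a hypothesis whose score is at least the $k$-optimal score minus $\Delta$, and which is complete whenever the $k$-optimal hypothesis is.*

*Proof.* Combine Theorems 4.2 and 5.5. ∎

Taking $\varepsilon=4/k$ shows how abrupt the transition is. For fixed $k\ge6$ and $n\to\infty$, the cost is $\Theta(n^2/\log n)$ with $k-4$ states and $O(n)$ with $k$ states.

## 6 Coalescing Beams

The hard model keeps its lineages apart for the whole search. When hypotheses share long prefixes, the cost is instead governed by how far back they diverge.

**Definition 6.1.** Beam search *coalesces at $(m,\tau)$* if, for every $t\ge\tau$, the members of $B_t$ have at most $m$ distinct prefixes of length $t-\tau$.

**Theorem 6.2.** *Let $64\le\tau\le n$.*

1. *If beam search coalesces at $(m,\tau)$, the $k$-optimal hypothesis can be computed with $m+2$ states and $O(nk\tau/\log\tau)$ calls.*
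2. *Fix $\varepsilon\in(0,1)$, let $k\ge4/\varepsilon$, and let $\tau$ be sufficiently large in terms of $\varepsilon$. Any algorithm with at most $(1-\varepsilon)k$ states that succeeds with probability at least $1/2$ on all models coalescing at $(1,\tau)$ needs $\Omega(nk\tau/\log\tau)$ calls.*

*Proof.* (1) Search in order of length with $b=\lfloor\frac14\log\tau\rfloor$. While building $B_t$, keep the states of the length-$(t-1-\tau)$ prefixes of $B_{t-1}$, using BOS when this length is not positive. The in-place update of §2 advances these states with at most $k$ calls per step.

The anchor of a miss at length $t$ is a prefix of a member of $B_{t-1}$ and has length at least $t-b-1$. It is therefore at most $\tau$ calls from a stored state. As in Theorem 4.2, each miss now costs at most $2\tau$ calls. Lemma 4.1 gives the bound.

(2) Chain together $R=\lfloor n/n'\rfloor$ independent copies of the marked tree of §5.1, each of length $n'=\lfloor\tau/2\rfloor$. In each copy except the last, the planted leaf's marked child uses an ordinary token and serves as the root of the next copy. Define the probabilities as before.

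Lemma 5.1 applies to each copy in turn. The first gathering in a copy fills the beam with descendants of that copy's root. Hence the search coalesces at $(1,\tau)$.

Let $Q'$ be the value of $Q$ for length $n'$. Start the clock of a copy when the preceding planted leaf is first created, or when the algorithm stops if that is earlier. The first copy's clock starts at once. No call can enter a copy before its clock starts.

Call a copy *quick* if its leaf is found within $Q'$ calls on its clock. The proof of Theorem 5.5 shows that each copy is quick with probability at most $1/4$. A successful run with at most $RQ'/4$ calls has at least $3R/4$ quick copies. By Markov's inequality, this has probability at most $1/3$. Finally, $RQ'=\Omega(nk\tau/\log\tau)$. ∎

## 7 Scoring Functions

The length-ordered version of Algorithm 1 does not use monotonicity. It therefore applies unchanged to length rewards and to mutual information decoding. The lower bound, on the other hand, uses a model whose local scores depend on the entire history. We now show that Markov structure allows a speed-up, even though the beam is never stored.

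**Finite-state scoring.** Suppose every hypothesis has one of $K$ states. Its allowed tokens, their local scores and the resulting states are given by tables indexed by length and state. Complete hypotheses share an absorbing state. Examples include low-order Markov models and linear-chain conditional random fields. The target is still the $k$-optimal hypothesis of §2, so hypotheses with the same state are not merged.

Number the tokens from 0. Define the *key* of $\mathbf y$ as the pair
$$\Big(\mathrm{score}(\mathbf y),\ -\sum_t y_t|\mathcal V|^{-t}\Big),$$
compared lexicographically. Keys are additive, distinct within each length, and consistent with our tie-breaking. We count operations on keys, and $\tilde O$ hides logarithmic factors.

Let $\theta_t$ be the smallest key in $B_t$. By induction, a hypothesis of length $t$ belongs to $B_t$ exactly when its prefix of length $j$ has key at least $\theta_j$ for every $1\le j\le t$. It therefore suffices to compute these thresholds.

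**Theorem 7.1.** *For $k\ge4K$, the $k$-optimal hypothesis of a finite-state scoring function can be computed in $\tilde O(n^2|\mathcal V|\sqrt{kK})$ operations.*

*Proof.* Let $L=\lceil\sqrt{k/K}\rceil\ge2$. Given $\theta_1,\dots,\theta_t$, we compute $\theta_{t+1}$ in three stages.

*Suffixes.* Consider a continuation $\mathbf z$ from a given state at length $j$ to length $t$. Its *requirement* is the maximum of $\theta_{j+|\mathbf z'|}-\mathrm{key}(\mathbf z')$ over its nonempty prefixes $\mathbf z'$, or $-\infty$ if $\mathbf z$ is empty. If $\mathbf y\in B_j$ has that state, then $\mathbf y\circ\mathbf z\in B_t$ exactly when $\mathrm{key}(\mathbf y)$ is at least this requirement.

For each length and state, list in order the $L$ continuations of smallest requirement, or all of them if there are fewer. Record their keys and final states. Prepending a token $a$ changes a requirement $\lambda$ to $\max(\theta_{j+1},\lambda)-\mathrm{key}(a)$, which is nondecreasing in $\lambda$. So the lists at length $j$ can be obtained by merging those at length $j+1$. This takes $\tilde O(nK|\mathcal V|L)$ operations in total.

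*Prefixes.* Call $\mathbf y\in B_j$ *heavy* if at least $L$ members of $B_t$ extend it. This can be tested against the $L$-th item of its list. Each length has at most $k/L$ heavy hypotheses. Their ancestors are heavy, and no hypothesis of length $t$ is heavy.

Walk down from BOS through the heavy hypotheses, collecting the first non-heavy beam member on each branch. We collect at most $1+n|\mathcal V|k/L$ hypotheses. Every member of $B_t$ extends exactly one of them. The extensions in $B_t$ of a collected hypothesis are given by an initial segment of its list.

*Selection.* For every dyadic block of every list, sort the keys of all one-token extensions of its items. This takes $\tilde O(nK|\mathcal V|L)$ operations. Each initial segment is a disjoint union of $O(\log L)$ blocks. The keys of the children of $B_t$ thus form $\tilde O(n|\mathcal V|k/L)$ sorted arrays, each shifted by a known key.

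The $k$-th largest element of $A$ sorted arrays can be selected in $O(A\log k)$ operations (Frederickson and Johnson, 1982). That element is $\theta_{t+1}$; if there are fewer than $k$ elements, we take the smallest. When $t+1=n$, the largest element identifies the output.

Summing over $t$ gives $\tilde O\big(n^2|\mathcal V|(KL+k/L)\big)$ operations. ∎

**Theorem 7.2.** *With $k$ written in binary, computing the $k$-optimal hypothesis of a monotonic finite-state scoring function is #P-hard under Turing reductions. An algorithm with running time $k^\gamma$ times a polynomial in the input size would count the solutions of a $D$-item knapsack in time $2^{\gamma D}$ times a polynomial.*

*Proof.* Take nonnegative integer weights $a_1,\dots,a_D$ and a capacity $W$. Let $k=2\kappa$. The first token, of score 0, selects either a *sentinel* or an *item* branch, and the sentinel wins ties.

For the next $D$ steps, the sentinel has one child of local score 0. An item hypothesis has two children, of local scores $0$ and $-a_i$. The sentinel stays on top. By induction, the other places hold the best $2\kappa-1$ item hypotheses, or all of them if there are fewer, because all item hypotheses have the same options.

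In the following step, each item hypothesis has two children of local score 0, and the sentinel pays $W+\frac12$. The sentinel is pruned exactly when at least $\kappa$ subsets have weight at most $W$. Finally, EOS costs the sentinel nothing and costs an item hypothesis $W+1$.

So the sentinel is returned exactly when it survives. Binary search over $\kappa\le2^D$ counts the knapsack solutions, which is a #P-hard problem. ∎

An exponent below $1/2$ in Theorem 7.1 would therefore beat the meet-in-the-middle exponent (Horowitz and Sahni, 1974) for counting knapsack solutions.

## 8 Related Work

Our problem comes from Meister et al. (2020), who introduce $k$-optimality and the best-first algorithm. Their memory-reduced variant has a queue capacity of at least $k$ and may change the output. Zhou and Hansen (2005) add backtracking to beam search in order to recover the exact optimum, and their memory also grows with $k$.

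Korf (1985) and Helmert et al. (2019) simulate unpruned best-first search in memory linear in the depth. Karp et al. (1986) and Borst et al. (2024) study the related problem of explorable heap selection. Borst et al. obtain a polylogarithmic slowdown and prove a nearly logarithmic lower bound in small space. Unpruned search is described by one score threshold. A beam is described by $n$ thresholds, each depending on the earlier ones, and Theorem 5.5 shows that this raises the slowdown to $\Theta(n/\log n)$.

Kwon et al. (2023) share attention caches among hypotheses and recompute evicted ones. Jun and Bouchard-Côté (2014) use replay to reduce the memory of particle filters. Our lower bound limits what sharing, recomputation and compression can achieve for beam search in the worst case.

Several ingredients of our proofs are borrowed. The neighborhoods in Algorithm 1 resemble limited discrepancy search (Harvey and Ginsberg, 1995), and their analysis resembles blocking for external graph search (Nodine et al., 1996). Bounding progress window by window follows Borodin and Cook (1982). The treatment of bits adapts arguments for pebbling with random labels (Dwork et al., 2005; Alwen et al., 2017). Theorem 7.1 uses meet-in-the-middle, and Theorem 7.2 is close to the hardness of the $K$th largest subset problem (Haase and Kiefer, 2016). The main new ingredient is the model of §5.1, in which the top-$k$ operation itself creates a memory-hard dependency.

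## 9 Conclusion

We determine the cost of reproducing beam search with a fixed fraction of its memory. Two states suffice at a slowdown of $O(n/\log n)$, and no such algorithm does asymptotically better, even if it only has to approach beam search's score. Coalescence within $\tau$ tokens reduces the optimal slowdown to $\Theta(\tau/\log\tau)$, and finite-state scoring permits a square-root dependence on the beam size. The trade-off concerns black-box models in the worst case, and we have not measured it on trained decoders. Its exact dependence on $\varepsilon$ as $\varepsilon\to0$ remains open.
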